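# A Critical Missing Rate for the Efficiency Gain of Envelope Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** With complete data, the efficiency gain of the envelope method grows without bound with the immaterial variation. We study how much of this gain survives missing data, in normal regression with $r$ responses and envelope dimension $u$. We first bound the finite-sample risk of every estimator, for every envelope and every ignorable mechanism that deletes at least as much as independent deletion at rate $\rho$. Next, for independently deleted responses and an incoherent covariance with bounded spectrum, we show that as $r\to\infty$ the EM envelope loses as much efficiency on the material coefficients as it would from added white noise of an explicit variance. For isotropic material and immaterial errors, standardized predictors, bounded coefficients and $u/r\to\alpha\in(0,1)$, this yields a phase transition. The limiting gain over the full data MLE, in total variance, grows linearly in the immaterial variance if $\rho<\alpha$, grows as its square root if $\rho=\alpha$, and is bounded if $\rho>\alpha$. It can exceed one if and only if $\rho<1-\alpha+\alpha^2$. Finally, for a uniformly random envelope and $\rho>\alpha$, the risk stays bounded below as the material variance vanishes, unless the sample size is exponential in $r$. The exponent is exact when the envelope is known.

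## 1 Introduction

The envelope method of Cook, Li and Chiaromonte (2010) splits a multivariate response into a material part and an immaterial part that carries no information about the regression. Discarding the immaterial part can reduce the variance by an arbitrarily large factor. The idea has been extended to inner envelopes (Su and Cook, 2012), predictor envelopes (Cook, Helland and Su, 2013) and semiparametric models (Ma, Kang and Liu, 2022).

Ma, Liu and Yang (2021) introduced the EM envelope for data missing at random. Under normality they proved that it is asymptotically at least as efficient as the standard EM estimator. They also argued that large immaterial variation brings a large gain, and their simulations show the EM envelope beating the full data maximum likelihood estimator (MLE). These results do not say how much missingness the gain can withstand, or whether another method could withstand more.

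In this paper, we answer both questions for normal errors. The obstruction is that the immaterial errors cancel only in particular linear combinations of the responses, and each missing response typically destroys one of these combinations. We obtain three results.

First, we give a finite-sample lower bound for all estimators and all envelopes, under ignorable mechanisms with missing rate at least $\rho$ in the sense of Assumption 2. Its averaged form is attained asymptotically by the EM envelope in an explicit example. Second, for independent deletion and incoherent covariances, we find the asymptotic variance as $r\to\infty$. With isotropic material and immaterial errors, it has a phase transition at $\rho=u/r$. Third, above this rate and for a random envelope, we find the exponential sample size at which an estimator that knows the envelope recovers an unbounded gain. We know of no earlier lower bound or threshold of this kind for envelope models.

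Several ingredients have precedents. Equation (6) below is the implicit ridge equation of randomized sketching. It was derived for determinantal sampling by Mutný, Dereziński and Krause (2020), and for independent-entry and asymptotically free sketches by LeJeune et al. (2024); see also Patil and LeJeune (2024). Kunisky (2023) obtained the limiting spectrum of random submatrices of incoherent projections, as conjectured by Haikin, Zamir and Gavish (2017) in their study of frames under erasures. We also need the information about the covariance, through which the envelope is estimated, so we give a direct proof. Dimension counts for noiseless subspace recovery appear in Pimentel-Alarcón, Nowak and Boston (2015). Gjølbye et al. (2026) found a different transition, for zero-filled partial least squares.

Section 2 sets out the model, and Section 3 describes the observed data information. Section 4 states the results, Section 5 evaluates them numerically, and Section 6 discusses their scope. All proofs are in the Appendix.

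## 2 Preliminary

Consider independent individuals $i=1,\dots,n$ with
$$Y_i=\beta X_i+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\Sigma).$$
Here $\beta\in\mathbb R^{r\times p}$, the predictors are identically distributed and independent of the errors, and $\Sigma$ and $\Sigma_X=\mathbb E X_iX_i^T$ are positive definite. Let $(\Gamma,\Gamma_0)$ be an orthogonal matrix, where $\Gamma$ has a known number $u$ of columns and $1\le u<r$. The envelope conditions are assumed throughout.

**Condition 1.** $\beta=\Gamma\eta$ for some $\eta\in\mathbb R^{u\times p}$.

**Condition 2.** $\Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T$.

Write $P=\Gamma\Gamma^T$ and $Q=I-P$. We call $P_{jj}$ the leverage of response $j$ and set $\lambda=\max_jP_{jj}$. The symbol $\preceq$ denotes the Loewner order, $\|\cdot\|$ the operator norm, and $\dagger$ the Moore–Penrose inverse.

Let $O_i$ index the responses observed for individual $i$. Fix $\rho\in(0,1)$, put $q=1-\rho$, and let $O^*$ contain each of $1,\dots,r$ independently with probability $q$.

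**Assumption 1 (ignorability).** The conditional probability of each missingness pattern depends only on the values observed under that pattern, and does not involve $\beta$.

**Assumption 2 (rate at least $\rho$).** For every $\beta$, conditionally on $X_i$, the set $O_i$ can be coupled with a copy of $O^*$ so that $O_i\subseteq O^*$.

**Assumption 3 (independent deletion).** The predictors are fully observed, and $O_i$ is a copy of $O^*$ independent of $(X_i,Y_i)$.

Assumptions 1–2 allow missing predictors. They hold if the responses are collected in turn and each is lost with a conditional probability that is at least $\rho$ and depends only on what has been recorded. Assumption 3 is a special case.

**Example 1.** Divide $r=du$ responses into $u$ blocks of size $d\ge2$, and let the columns of $\Gamma$ be the normalized block indicators. Take $\Omega=\omega I$ and $\Omega_0=\omega_0I$ with $\omega<\omega_0$. If a fraction $x$ of a block is observed, the information about its material coordinate is
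$$f(x)=\frac{x}{\omega x+\omega_0(1-x)}.\tag{1}$$
This equals $1/\omega$ for a complete block, but is at most $(d-1)/\omega_0$ once one entry is lost.

## 3 The Observed Data Information

Let $J(\Sigma,O)$ be the $r\times r$ matrix obtained by padding $(\Sigma_{OO})^{-1}$ with zeros. Then
$$v^TJ(\Sigma,O)v=\max\{2a^Tv-a^T\Sigma a:\ \operatorname{supp}(a)\subseteq O\},\tag{2}$$
so $J$ increases with $O$ and decreases with $\Sigma$. Write $J=J(\Sigma,O^*)$ and $\bar J=\mathbb EJ$.

Our lower bounds concern an oracle problem. Fix a unit vector $\gamma\in\operatorname{span}(\Gamma)$ and a vector $h$ with $h^T\Sigma_Xh=1$. Generate the data with coefficient matrix $\beta+\theta\gamma h^T$, where $\theta\sim N(0,s^2)$. Let $R_n(\gamma)$ be the least expected squared error for $\theta$ when $\beta$, $\Gamma$, $\Sigma$, all predictors and the observed responses are given. Then $R_n(\gamma)$ bounds from below the worst-case risk of any estimator of $\gamma^T\beta\Sigma_Xh$. This remains true in any larger model, including one that allows non-normal errors.

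**Lemma 1.** *Under Assumptions 1–2, with $O_i^*$ independent copies of $O^*$ that are independent of the predictors,*
$$R_n(\gamma)\ge\mathbb E\Big\{s^{-2}+\sum_{i=1}^n(h^TX_i)^2\,\gamma^TJ(\Sigma,O_i^*)\gamma\Big\}^{-1}\ge\{s^{-2}+n\gamma^T\bar J\gamma\}^{-1}.$$
*Under Assumption 3 the first inequality is an equality.*

We next describe the asymptotic variance when $\Gamma$ and $\Sigma$ are unknown. Under Assumption 3, the Fisher information for a perturbation $(b,\Delta)$ of $(\beta,\Sigma)$ is
$$\mathcal I(b,\Delta)=\operatorname{tr}(\Sigma_Xb^T\bar Jb)+\tfrac12\mathbb E\operatorname{tr}(J\Delta J\Delta).$$
The tangent space $\mathcal T$ of the envelope model consists of the pairs
$$b=\Gamma\xi+\Gamma_0A\eta,\qquad \Delta=\Gamma_0B\Gamma^T+\Gamma B^T\Gamma_0^T+\Gamma W\Gamma^T+\Gamma_0W_0\Gamma_0^T,\tag{3}$$
where $B=A\Omega-\Omega_0A$, the matrices $\xi,A$ are arbitrary, and $W,W_0$ are symmetric.

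Proposition 1 of Ma, Liu and Yang (2021) identifies the asymptotic covariance of the EM envelope with the inverse of $\mathcal I$ restricted to $\mathcal T$. Let $V_{env}$ be its block for $\operatorname{vec}(\beta)$. For $c\in\mathbb R^{r\times p}$, its quadratic form is
$$V_{env}[c]=\max_{(b,\Delta)\in\mathcal T}\{2\operatorname{tr}(c^Tb)-\mathcal I(b,\Delta)\}.\tag{4}$$
The standard EM estimator has $V_{std}=\Sigma_X^{-1}\otimes\bar J^{-1}$, and the full data MLE has $V_{full}=\Sigma_X^{-1}\otimes\Sigma$. We write $V_\tau$ for the covariance of the *full data* envelope estimator when $\Sigma$ is replaced by $\Sigma+\tau I$.

## 4 Limits of the EM Envelope

### 4.1 A lower bound for every envelope

With full data and $\Omega=\omega I$, the variance of a material coefficient is $\omega/n$, whatever $\Omega_0$ is. Missingness brings the immaterial variation back.

**Proposition 1.** *Suppose Assumptions 1–2 hold, $\Omega\succeq\omega I$ and $\Omega_0\succeq\omega_0I$, where $0<\omega<\omega_0$.*

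*(a) Let $\tau_0>0$ solve*
$$(1+\tau_0/\omega)^{\lambda}\,(1+\tau_0/\omega_0)^{1-\lambda}=1/q.\tag{5}$$
*Then $R_n(\gamma)\ge\{s^{-2}+n/(\omega+\tau_0)\}^{-1}$ for all $n,s,h$ and $\gamma$.*

*(b) Suppose $\lambda\le1/d$ for a positive integer $d$, and let $N\sim\mathrm{Bin}(d,q)$. For the columns $\gamma_1,\dots,\gamma_u$ of $\Gamma$ and $f$ as in (1),*
$$\frac1u\sum_{k=1}^uR_n(\gamma_k)\ge\{s^{-2}+n\,\mathbb Ef(N/d)\}^{-1}.$$

*(c) In Example 1 under Assumption 3, the EM envelope estimator of $\gamma^T\beta\Sigma_Xh$ has asymptotic variance $1/\mathbb Ef(N/d)$ for every $\gamma$. As $\omega_0\to\infty$, this variance and $\omega+\tau_0$ both tend to $\omega q^{-d}$.*

Hence the constant in (b) is optimal for all $\rho,\omega,\omega_0$, and the constant in (a) is optimal as $\omega_0\to\infty$ when $1/\lambda$ is an integer.

Since $1+\tau_0/\omega\le(\omega_0/\omega)(1+\tau_0/\omega_0)$, equation (5) gives
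$$\tau_0\ge\omega_0\{q^{-1}(\omega/\omega_0)^\lambda-1\}.$$
If $\lambda\log(\omega_0/\omega)\to0$, the right side is asymptotic to $\rho\omega_0/q$. Thus, for leverages of order $1/r$, the risk for a material coefficient is at least proportional to the *immaterial* variance, unless $\omega_0/\omega$ is exponentially large in $r$.

### 4.2 Asymptotics

We now let $r\to\infty$ with $\rho$ fixed. Define $\tau>0$ and $G$ by
$$\frac1r\operatorname{tr}\{\tau(\Sigma+\tau I)^{-1}\}=\rho,\qquad G=(\Sigma+\tau I)^{-1}.\tag{6}$$
The diagonal entries of $G$ then average $\rho/\tau$. We use two regularity conditions, with fixed constants $L\ge1$ and $\kappa>0$.

**(A1)** (Eigenvalues) $L^{-1}I\preceq\Sigma\preceq LI$.

**(A2)** (Incoherence) $\max_{j,k}|G_{jk}-(\rho/\tau)\delta_{jk}|=O(r^{-\kappa})$.

**Example 2.** If (A1) holds and the eigenvectors of $\Sigma$ are uniformly random, then (A2) holds with probability tending to one for any $\kappa<1/2$. If $\Sigma=\omega P+\omega_0Q$ with $\omega,\omega_0$ fixed, then (A2) follows from
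$$\max_{j,k}|P_{jk}-(u/r)\delta_{jk}|=O(r^{-\kappa}).\tag{7}$$

Put $\epsilon=r^{-\kappa/2}$. Below, $C$ denotes constants depending only on $\rho$ and the constants in (A1)–(A2). In particular, they do not depend on $p,u,\eta$ or $\Sigma_X$.

**Proposition 2.** *Suppose Assumption 3 and (A1)–(A2) hold, and $r$ is large enough.*

*(a) $V_{std}$ lies between $(1\pm C\epsilon)\,\Sigma_X^{-1}\otimes(\Sigma+\tau I)$, and*
$$(1-C\epsilon)\,\Sigma_X^{-1}\otimes\Gamma(\Omega+\tau I)\Gamma^T\preceq V_{env}\preceq(1+C\epsilon)V_\tau.$$
*For the material coefficients $\Gamma^T\beta$, the two bounds agree up to the factors $1\pm C\epsilon$.*

*(b) If $\Omega_0=\omega_0I$, then $|\operatorname{tr}V_{env}/\operatorname{tr}V_\tau-1|\le C\{\epsilon+(r-u)^{-1}\}$, where*
$$\operatorname{tr}V_\tau=\operatorname{tr}(\Sigma_X^{-1})\operatorname{tr}(\Omega+\tau I)+(r-u)\operatorname{tr}(\eta^TM^\dagger\eta),$$
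$$M=\frac{\eta\Sigma_X\eta^T+(\Omega-\omega_0I)^2(\Omega+\tau I)^{-1}}{\omega_0+\tau}.$$

Deleting responses therefore costs the same as adding $N(0,\tau I)$ noise to complete data. Part (b) shows that this equivalence includes the cost of estimating the envelope. The envelope cannot remove the part of this noise that lies in $\operatorname{span}(\Gamma)$.

**Corollary 1.** *Suppose Assumption 3 and (7) hold, $\Omega=\omega I$ and $\Omega_0=\omega_0I$ with $\omega<\omega_0$, $\Sigma_X=I$, $\|\eta\|$ is bounded uniformly in $r$ and $\omega_0$, and $u/r\to\alpha\in(0,1)$. Let $\mathcal E$ be either the lower or the upper limit of $\operatorname{tr}V_{full}/\operatorname{tr}V_{env}$ as $r\to\infty$. Then, as $\omega_0\to\infty$ with $\omega$ fixed,*
$$\mathcal E\sim\begin{cases}\dfrac{(1-\alpha)(\alpha-\rho)}{\alpha^2}\,\dfrac{\omega_0}{\omega},&\rho<\alpha,\\[2mm] \Big(\dfrac{1-\alpha}{\alpha}\Big)^{3/2}\Big(\dfrac{\omega_0}{\omega}\Big)^{1/2},&\rho=\alpha,\\[2mm] \dfrac{(1-\alpha)(1-\rho)}{\alpha(\rho-\alpha)},&\rho>\alpha.\end{cases}$$
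*If $\rho<1-\alpha+\alpha^2$, then $\mathcal E>1$ for all large $\omega_0$. Otherwise $\mathcal E<1$ for all $\omega_0>\omega$.*

The number of predictors may vary with $r$. When $\eta$ has rank $u$, $\operatorname{span}(\Gamma)$ is the smallest envelope.

### 4.3 The sample size needed above the critical rate

Corollary 1 lets $r\to\infty$ first. For fixed $r$, the complete cases alone give $V_{env}\preceq q^{-r}V_0$, so the asymptotic variance does vanish as $\Omega\to0$. The next result shows how large a sample is needed before this matters.

**Proposition 3.** *Let $(\Gamma,\Gamma_0)$ be uniformly distributed on the orthogonal group, and let $\gamma$ be its first column. Suppose $r\to\infty$ and $u/r\to\alpha\in[0,\rho)$. Fix $\delta>0$ and put*
$$D=\alpha\log\frac\alpha\rho+(1-\alpha)\log\frac{1-\alpha}{1-\rho},$$
*with $0\log0=0$.*

*(a) With probability tending to one over $\Gamma$,*
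$$R_n(\gamma)\ge\{1-o(1)\}\Big\{s^{-2}+\frac{n(1-\rho)}{(\rho-\alpha)\omega_0}\Big\}^{-1}.$$
*This holds uniformly over $n\le e^{(D-\delta)r}$, all $s$, $h$, $\omega_0>0$, $\Omega\succ0$ and $\Omega_0\succeq\omega_0I$, and all mechanisms satisfying Assumptions 1–2.*

*(b) Suppose Assumption 3 holds, $h^TX_i\ne0$ almost surely, $s$ is fixed and $n\ge e^{(D+\delta)r}$. Then, for almost every $\Gamma$ and every $\Omega_0$, $\ n\limsup_{\Omega\to0}R_n(\gamma)\to0$.*

The variance $(\rho-\alpha)\omega_0/(1-\rho)$ in (a) is the limit of $\omega+\tau$ as $\omega\to0$ in the isotropic case. By Proposition 2, the EM envelope attains it in that limit without knowing $\Gamma$. The ceiling in Corollary 1 thus reflects the information in the data, and is not a weakness of the EM envelope.

## 5 Numerical Illustration

The values below are evaluations of our formulas, not simulations. We take $\omega=0.1$, $\omega_0=1000$ and $u/r=0.15$, as in the first experiment of Ma, Liu and Yang (2021). The table gives the large-$r$ variance from Proposition 2, relative to the same method with full data.

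| Missing rate $\rho$ | 0.05 | 0.10 | 0.15 | 0.20 | 0.30 |
|---|---|---|---|---|---|
| EM envelope, material coefficients | 1.50 | 2.99 | 42.6 | 629 | 2145 |
| Standard EM, total variance | 1.00 | 1.00 | 1.00 | 1.07 | 1.25 |

Their experiment uses a different mechanism but shows the same asymmetry. Missingness multiplies the median MSE by about 4.4 for the envelope and by 1.02 for the standard estimator.

Proposition 1 needs no limit in $r$. With the same variances, $r=200$, $u=3$, equal leverages and $\rho=0.1$, equation (5) gives $\tau_0>23$. For large $n$, every estimator of a material coefficient then has worst-case risk more than 230 times the full data value.

## 6 Discussion

For incoherent envelopes with isotropic material and immaterial errors, the unbounded gain survives as long as fewer than $u$ responses are missing on average. A small envelope dimension, which is most attractive with complete data, therefore gives the least protection against missingness.

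The shape of the immaterial variation also matters. If a fraction $\pi>\rho$ of the eigenvalues of $\Sigma$ are at most $\omega$, then (6) gives $\tau\le\rho\omega/(\pi-\rho)$. Immaterial variation concentrated in a few directions is therefore much less harmful than isotropic variation.

Our lower bounds allow missing predictors, but do not measure the further loss that they cause. The exact formulas require independent deletion at a common rate. We have also not shown that the exponent in Proposition 3 can be attained when the envelope is unknown.

## Appendix A. The derivations of examples

**Example 1.** Let $\Sigma_*=\omega P+\omega_0Q$, and let $\Gamma_O$ consist of the rows of $\Gamma$ indexed by $O$. Then $(\Sigma_*)_{OO}=\omega_0I-(\omega_0-\omega)\Gamma_O\Gamma_O^T$. The singular value decomposition of $\Gamma_O$ gives, for any $\Gamma$,
$$\Gamma^TJ(\Sigma_*,O)\Gamma=f(\Gamma_O^T\Gamma_O).\tag{8}$$
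For the block envelope, $\Gamma_O^T\Gamma_O$ is diagonal, with the observed fractions as its entries.

**Example 2.** Write $G=U\Lambda U^T$, where we may take $U$ uniform on $SO(r)$. Each entry of $G$ is a $2L$-Lipschitz function of $U$ in Frobenius norm, with mean $(\rho/\tau)\delta_{jk}$. A deviation $x$ has probability at most $2\exp(-c_0rx^2/L^2)$ for an absolute constant $c_0>0$ (Meckes, 2019, Chapter 5). A union bound proves the first claim. The second follows from
$$G-(\rho/\tau)I=\{(\omega+\tau)^{-1}-(\omega_0+\tau)^{-1}\}\{P-(u/r)I\}.$$

## Appendix B. Proof of Propositions

We generate $O^*$ dynamically. Start with all indices and delete each at an independent standard exponential time. Let $O(t)$ be the surviving set, so that $O(t_*)$ has the law of $O^*$ when $t_*=-\log q$. For $F(t,O)$ differentiable in $t$, we have $\frac{d}{dt}\mathbb EF=\mathbb E\mathcal LF$, where
$$\mathcal LF=\partial_tF+\sum_{l\in O}\{F(t,O\setminus\{l\})-F(t,O)\}.$$
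By the Schur complement formula, deleting $l\in O$ changes $H=J(\Sigma,O)$ to
$$H-He_le_l^TH/H_{ll}.\tag{9}$$

### Proof of Lemma 1

The density of the oracle's data is the product of the predictor density, the pattern probabilities and the normal densities of the observed responses. By Assumption 1, only the last factor involves $\theta$. The posterior is therefore normal with precision
$$s^{-2}+\sum_i(h^TX_i)^2\gamma^TJ(\Sigma,O_i)\gamma,$$
and $R_n(\gamma)$ is the expected reciprocal of this precision.

Conditionally on $\theta$ and the predictors, apply the coupling in Assumption 2 independently to each individual. The law of the resulting sets $O_i^*$ does not depend on the conditioning variables. Monotonicity in (2) gives the first inequality, and Jensen's inequality gives the second. ∎

### Proof of Proposition 1

By (2) and Lemma 1, it suffices in (a) and (b) to bound $\bar J$ when $\Sigma=\Sigma_*$.

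(a) We use concavity of a Cholesky step, an idea also used by Chen et al. (2025). Let $H=J(\Sigma_*,O(t))$ and $K(t)=\mathbb EH$. The matrix $K(t)$ is positive definite, because $O(t)$ is complete with positive probability. For any $v$, equation (9) and the Cauchy–Schwarz inequality give
$$-v^TK'v=\sum_l\mathbb E\Big[1_{\{l\in O(t)\}}\frac{(v^THe_l)^2}{H_{ll}}\Big]\ge\sum_l\frac{(v^TKe_l)^2}{K_{ll}}\ge\frac{v^TK^2v}{k(t)},$$
where $k(t)=\max_lK_{ll}(t)$. Hence $(K^{-1})'\succeq I/k(t)$. With $\sigma(t)=\int_0^tdx/k(x)$, integration yields
$$K(t)\preceq\{\Sigma_*+\sigma(t)I\}^{-1}=\frac{P}{\omega+\sigma(t)}+\frac{Q}{\omega_0+\sigma(t)}.\tag{10}$$

Let $\phi(x)=\lambda\log(1+x/\omega)+(1-\lambda)\log(1+x/\omega_0)$. Since $\omega<\omega_0$ and $P_{ll}\le\lambda$, the diagonal of (10) gives $k(t)\le\phi'(\sigma(t))$. Thus $\frac d{dt}\phi(\sigma(t))\ge1$, and $\phi(\sigma(t_*))\ge t_*=\phi(\tau_0)$. It follows that $\sigma(t_*)\ge\tau_0$, and (10) gives $\gamma^T\bar J\gamma\le1/(\omega+\tau_0)$.

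(b) For independent symmetric random matrices $Z_j$, Lemma 3.4 of Tropp (2012) states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_jZ_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{Z_j}\Big).$$
Let $g_j^T$ be the nonzero rows of $\Gamma$, and take $Z_j=x1_{\{j\in O^*\}}g_jg_j^T$ with $x>0$. The function $\psi(y)=\log(\rho+qe^y)$ is convex with $\psi(0)=0$, and $|g_j|^2\le1/d$. Therefore
$$\log\mathbb Ee^{Z_j}=\frac{\psi(x|g_j|^2)}{|g_j|^2}\,g_jg_j^T\preceq d\,\psi(x/d)\,g_jg_j^T.$$
Since $\sum_jg_jg_j^T=I$, we obtain
$$\mathbb E\operatorname{tr}\exp(x\Gamma_{O^*}^T\Gamma_{O^*})\le ue^{d\psi(x/d)}=u\,\mathbb Ee^{xN/d}.$$

On $[0,1]$, the function $f$ is a constant plus a positive mixture of such exponentials:
$$f(y)=\frac1{\omega_0-\omega}\Big\{\omega_0\int_0^\infty e^{-\omega_0x}e^{(\omega_0-\omega)xy}\,dx-1\Big\}.$$
By (8), $\operatorname{tr}(\Gamma^T\bar J\Gamma)\le u\,\mathbb Ef(N/d)$. Lemma 1 and convexity of $y\mapsto(s^{-2}+ny)^{-1}$ complete the proof.

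(c) By (8), $\Gamma^T\bar J\Gamma=\mathbb Ef(N/d)\,I$. The matrix $\bar J$ is block diagonal and invariant under permutations within blocks, so $\Gamma^T\bar J\Gamma_0=0$. Hence $\xi$ in (3) is orthogonal under $\mathcal I$ to the other parameters, and (4) gives the stated variance. As $\omega_0\to\infty$, we have $\mathbb Ef(N/d)\to q^d/\omega$, while (5) with $\lambda=1/d$ gives $1+\tau_0/\omega\to q^{-d}$. ∎

### A lemma for Proposition 2

We start from the noisy complete data and remove the noise as responses are deleted, at a speed that cancels the leading drift. This adapts the method of characteristics for resolvents; see von Soosten and Warzel (2019). For $0\le t\le t_*$, put
$$g(t)=\frac\rho\tau e^t,\qquad \tau(t)=\frac\tau\rho(e^{-t}-q),\qquad H(t)=J(\Sigma+\tau(t)I,O(t)).$$
Then $H(0)=G$, the matrix $H(t_*)$ has the law of $J$, and $\tau'(t)=-1/g(t)$. By (A1) and (6), $\rho/(qL)\le\tau\le\rho L/q$. Consequently
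$$\|H\|\le L,\qquad G\succeq(q/L)I,\qquad g,\ H_{ll}\in[q/L,L]\quad\text{for }l\in O(t).\tag{11}$$

**Lemma 2.** *Under (A1)–(A2), $\|\bar J-G\|\le C\epsilon$. Moreover, for every symmetric $\Delta$,*
$$|\mathbb E\operatorname{tr}(J\Delta J\Delta)-\operatorname{tr}(G\Delta G\Delta)-S(\Delta)|\le C\epsilon\|\Delta\|_F^2,$$
*where*
$$S(\Delta)=\int_0^{t_*}\mathbb E\sum_{l\in O(t)}\frac{\{(H\Delta H)_{ll}\}^2}{H_{ll}^2}\,dt\ \ge0.$$

*Proof.* We have $\partial_tH=H^2/g$. Together with (9), this gives
$$\mathcal LH=\Xi:=H\operatorname{diag}(a)H,$$
where $a_l=1/g-1/H_{ll}$ for $l\in O$ and $a_l=0$ otherwise.

For $j,k\in O$, put $Z_{jk}=H_{jk}-g\delta_{jk}$. Fix an even integer $\nu\ge\max(4,4/\kappa)$ and let
$$\Phi=\sum_{j,k\in O}Z_{jk}^\nu.$$
By (11), $|a_l|\le C|Z_{ll}|$. The entrywise $\ell_\nu$ norm is at most the Schatten $\nu$-norm, so
$$\sum_{j,k}\Xi_{jk}^\nu\le\operatorname{tr}\Xi^\nu\le L^{2\nu}\sum_la_l^\nu\le C\Phi.\tag{12}$$

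Deleting $l$ removes from $\Phi$ the nonnegative terms with $j=l$ or $k=l$. It changes every other $Z_{jk}$ by $x_{jkl}=-H_{jl}Z_{lk}/H_{ll}$. Since $g'=g$,
$$\partial_tZ_{jk}+\sum_{l\in O\setminus\{j,k\}}x_{jkl}=\Xi_{jk}+(2-\delta_{jk})Z_{jk}.$$
Taylor's formula therefore gives, with all indices in $O$,
$$\mathcal L\Phi\le\nu\sum_{j,k}Z_{jk}^{\nu-1}\{\Xi_{jk}+(2-\delta_{jk})Z_{jk}\}+C\sum_{j,k}\sum_{l\notin\{j,k\}}\big(Z_{jk}^{\nu-2}x_{jkl}^2+x_{jkl}^\nu\big).$$

The first sum is at most $C\Phi$, by Young's inequality and (12). By (11) and Young's inequality, each term of the second sum is at most $CH_{jl}^2(Z_{jk}^\nu+Z_{lk}^\nu)$. Both $\sum_lH_{jl}^2$ and $\sum_jH_{jl}^2$ are at most $L^2$, so the second sum is also at most $C\Phi$.

Gronwall's inequality and (A2) now give $\mathbb E\Phi(t)\le C\Phi(0)\le Cr^{2-\kappa\nu}$. By (12),
$$\mathbb E\|\Xi\|\le C(\mathbb E\Phi)^{1/\nu}\le Cr^{2/\nu-\kappa}\le C\epsilon.$$
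The first claim follows from $\bar J-G=\int_0^{t_*}\mathbb E\,\Xi\,dt$. For the second, (9) gives exactly
$$\mathcal L\operatorname{tr}(H\Delta H\Delta)=2\operatorname{tr}(\Xi\Delta H\Delta)+\sum_{l\in O}\frac{\{(H\Delta H)_{ll}\}^2}{H_{ll}^2}.$$
Integrate this identity and use $|\operatorname{tr}(\Xi\Delta H\Delta)|\le L\|\Xi\|\|\Delta\|_F^2$. ∎

### Proof of Proposition 2

Let $\mathcal I_\tau(b,\Delta)=\operatorname{tr}(\Sigma_Xb^TGb)+\frac12\operatorname{tr}(G\Delta G\Delta)$. This is the full data information at $\Sigma+\tau I$. Adding $\tau I$ to $\Sigma$ leaves $\mathcal T$ unchanged, so $V_\tau$ is given by (4) with $\mathcal I_\tau$ in place of $\mathcal I$.

By Lemma 2 and (11), $\bar J$ lies between $(1\pm C\epsilon)G$, and
$$(1-C\epsilon)\mathcal I_\tau\le\mathcal I\le(1+C\epsilon)\mathcal I_\tau+\tfrac12S(\Delta).\tag{13}$$

(a) The statement about $V_{std}$ is immediate. The left inequality in (13), inserted in (4), gives the upper bound on $V_{env}$. Restricting (4) to $(b,\Delta)=(\Gamma\xi,0)$ gives the lower bound. Since $G$ commutes with $P$, the parameter $\xi$ is orthogonal to the others under $\mathcal I_\tau$. The material block of $V_\tau$ is therefore $\Sigma_X^{-1}\otimes(\Omega+\tau I)$.

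(b) When $\Omega_0=\omega_0I$, substituting (3) gives
$$\mathcal I_\tau=\operatorname{tr}\{\Sigma_X\xi^T(\Omega+\tau I)^{-1}\xi\}+\operatorname{tr}(AMA^T)+\mathcal R(W,W_0),$$
where $\mathcal R$ is a nonnegative quadratic form. We compute the traces by summing (4) over $c=ye_j^T$, with $y$ a column of $(\Gamma,\Gamma_0)$ and $1\le j\le p$. Part (a) handles the columns of $\Gamma$ and gives the upper bound for all columns.

Let $y_i=\Gamma_0e_i$ and $c=y_ie_j^T$. The range of $\eta$ lies in that of $M$. The maximum defining $V_\tau[c]$ is therefore attained at $A=e_i(M^\dagger\eta e_j)^T$, with $\xi,W,W_0$ equal to zero. Its value is
$$v_j=e_j^T\eta^TM^\dagger\eta e_j,$$
which proves the formula for $\operatorname{tr}V_\tau$.

At this maximizer, $\mathcal I_\tau=v_j$ and $\Delta=\Delta_{ij}=y_iz_j^T+z_jy_i^T$, where $z_j=\Gamma(\Omega-\omega_0I)M^\dagger\eta e_j$ does not depend on $i$. Since $y_i\perp z_j$, we have $\|\Delta_{ij}\|_F^2=2|z_j|^2$, and (11) gives $|z_j|^2\le Cv_j$. The $y_i$ are orthonormal, so $\sum_i(Hy_i)_l^2\le L^2$ for each $l$. Hence
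$$\sum_iS(\Delta_{ij})\le C\int_0^{t_*}\mathbb E\sum_l(Hz_j)_l^2\sum_i(Hy_i)_l^2\,dt\le C|z_j|^2\le Cv_j.$$
Evaluating (4) at these maximizers and using (13), we obtain
$$\sum_{i=1}^{r-u}V_{env}[y_ie_j^T]\ge(1-C\epsilon)(r-u)v_j-Cv_j.$$
Summing over $j$ completes the proof. ∎

### Proof of Corollary 1

As $r\to\infty$, the solution of (6) converges to the solution of
$$\frac{\alpha\tau}{\omega+\tau}+\frac{(1-\alpha)\tau}{\omega_0+\tau}=\rho.\tag{14}$$
We have $\omega_0+\tau\le\omega_0/q$ and $M\succeq(\omega_0-\omega)^2\{(\omega+\tau)(\omega_0+\tau)\}^{-1}I$. Therefore
$$0\le p^{-1}\operatorname{tr}(\eta^TM^{-1}\eta)\le\frac{\|\eta\|^2(\omega+\tau)\,\omega_0}{q(\omega_0-\omega)^2}.$$
Proposition 2(b) now gives
$$\mathcal E\le\frac{\alpha\omega+(1-\alpha)\omega_0}{\alpha(\omega+\tau)},\tag{15}$$
and the ratio of the two sides is $1+O(1/\omega_0)$ as $\omega_0\to\infty$.

Solving (14) in this limit gives three cases:

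- If $\rho<\alpha$, then $\omega+\tau\to\omega\alpha/(\alpha-\rho)$.
- If $\rho=\alpha$, then $\tau\sim\{\alpha\omega\omega_0/(1-\alpha)\}^{1/2}$.
- If $\rho>\alpha$, then $\tau\sim\omega_0(\rho-\alpha)/q$.

These prove the displayed rates. The third limit of $\mathcal E$ exceeds one exactly when $q>\alpha(1-\alpha)$.

Suppose instead that $q\le\alpha(1-\alpha)$, so that $\rho>\alpha$. The first term of (14) is less than $\alpha$. Hence $\tau>\omega_0(\rho-\alpha)/q\ge\omega_0(1-\alpha)/\alpha$ for all $\omega_0>\omega$, and (15) gives $\mathcal E<1$. ∎

### Proof of Proposition 3

Let $m=r-|O^*|\sim\mathrm{Bin}(r,\rho)$. By the binomial large deviation formula, both $\Pr(m\le u+1)$ and $\Pr(m\le u-1)$ equal $e^{-r\{D+o(1)\}}$.

(a) Let $\mathcal G=\{m\ge u+2\}$. On this event $Q_{O^*O^*}$ is almost surely invertible. Since $\Sigma\succeq\omega_0Q$, equation (2) gives $\gamma^TJ\gamma\le T/\omega_0$ on $\mathcal G$, where
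$$T=1_{\mathcal G}\,\gamma_{O^*}^T(Q_{O^*O^*})^{-1}\gamma_{O^*}.$$

Given $O^*$, the observed rows of $(\Gamma,\Gamma_0)$ have the law of $(ZZ^T)^{-1/2}Z$, where $Z$ is an $(r-m)\times r$ standard normal matrix. Let $z$ be the first column of $Z$ and let $Z_0$ consist of its last $r-u$ columns. The factor $(ZZ^T)^{-1/2}$ cancels, so on $\mathcal G$,
$$T\overset{d}{=}z^T(Z_0Z_0^T)^{-1}z\overset{d}{=}\chi^2_{r-m}/\chi^2_{m-u+1},$$
with independent numerator and denominator. This is the classical law of Hotelling's statistic (Muirhead, 1982, Section 3.2).

It follows that $T\to T_\infty=(1-\rho)/(\rho-\alpha)$ in probability. The conditional mean of $T$ on $\mathcal G$ is $(r-m)/(m-u-1)\le r$, and $m/r$ concentrates exponentially at $\rho$. Hence $\mathbb ET\to T_\infty$ as well. Since $T\ge0$, we have $T\to T_\infty$ in $L^1$, and so $\mathbb E(T\mid\Gamma)\to T_\infty$ in probability.

Restrict the first expectation in Lemma 1 to the event that all $n$ sets $O_i^*$ satisfy $\mathcal G$. Jensen's inequality, conditional on this event, gives
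$$R_n(\gamma)\ge\Pr(\mathcal G)^n\Big\{s^{-2}+\frac{n\,\mathbb E(T\mid\Gamma)}{\omega_0\Pr(\mathcal G)}\Big\}^{-1}.$$
Finally, $\Pr(\mathcal G)^n\to1$ uniformly over $n\le e^{(D-\delta)r}$. Neither $\mathcal G$ nor $T$ depends on the quantities over which uniformity is claimed.

(b) Suppose $m\le u-1$. By right rotation invariance of $\Gamma$, its missing rows span a uniformly random proper subspace of $\mathbb R^u$, which almost surely does not contain $e_1$. There is therefore a vector $w$ with $w_1\ne0$ such that $\Gamma w$ is supported on $O^*$. Taking multiples of $\Gamma w$ in (2) gives
$$\gamma^TJ\gamma\ge\frac{w_1^2}{w^T\Omega w}\to\infty\qquad\text{as }\Omega\to0.$$
There are finitely many patterns, so for almost every $\Gamma$ this holds for all of them at once.

Let $\pi_r=\Pr(m\le u-1)$. The equality in Lemma 1 and dominated convergence give
$$\limsup_{\Omega\to0}R_n(\gamma)\le s^2(1-\pi_r)^n\le s^2e^{-n\pi_r}.$$
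For large $r$ we have $n\pi_r\ge e^{\delta r/2}$, while $1/\pi_r=e^{O(r)}$. Hence $ne^{-n\pi_r}\to0$. ∎
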